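# Near-Optimal Differential Privacy for Cosine Related Lists as Ratings Arrive

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An item-based recommender publishes a related list for each item, and changes in these lists can reveal purchases. Zhu and Sun protect one release of the lists under dot similarity. They set cosine similarity aside because its sensitivity does not shrink with the number of users. We determine, up to logarithmic factors, the error with which cosine lists can be published continually. We assume user-level $(\epsilon,\delta)$-differential privacy, $\epsilon\le1$ and a fixed rating scale.

If each user rates at most $L$ items, the full lists of all items can be published at every step, with error $\tilde O(L^{1/4}/\sqrt{\epsilon N})$ for an item that has $N$ raters. For $\delta\le\epsilon/\sqrt L$ and $L$ above a constant, we prove a matching lower bound, even for publishing one related item of one fixed item. The optimal algorithm takes exponential time. A polynomial-time algorithm reaches any constant error at the same optimal popularity, $N=\tilde O(\sqrt L/\epsilon)$.

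**Keywords:** Collaborative Filtering, Cosine Similarity, Continual Release, Differential Privacy, Lower Bound

## 1. INTRODUCTION

Online stores show, next to each item, a list of similar items computed from the ratings of their users. An observer who watches these lists change can infer individual purchases [2]. With this attack in mind, Zhu and Sun [1] designed DP-IR, which selects the lists by the exponential mechanism.

Their guarantee covers one release from a fixed rating matrix, although the attack compares releases over time. It also relies on dot similarity. Cosine similarity has the best recall in their non-private experiment and zero recall in their private one, and their Section 3.6 judges it infeasible as a quality function. We ask how far both restrictions can be lifted.

Call the number of raters of an item its *popularity*, and suppose that each user rates at most $L$ items. We show that the popularity an item needs for its continually published cosine list to have error $\alpha$ is

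$$\tilde\Theta\big(\sqrt L/(\epsilon\alpha^2)\big).$$

Here $\alpha$ is below a small constant, the rating scale is fixed, and privacy protects a user's whole record. The total numbers of users, items and releases enter only through logarithms. There are three results.

- **Lower bound (Theorem 1).** For $\delta\le\epsilon/\sqrt L$ and $L$ above a constant, this popularity is necessary even to maintain one related item of one item.
- **Matching algorithm (Theorem 4).** It suffices for the full lists of all items at all times. The algorithm needs no bound $L$ and adapts to the users' actual activity, but it takes exponential time.
- **Polynomial time (Theorem 6).** Popularity $\tilde O(\sqrt L/(\epsilon\alpha^3))$ suffices in polynomial time.

So maintaining one entry of one list is as hard as maintaining the whole catalogue. Both algorithms use *promotion*: a record or item that exhausts its privacy allowance moves to a new learner and receives a new allowance. At most half of the participants leave each learner, so logarithmically many learners suffice. This also gives a general online mechanism for counting queries with relative error (Theorems 2 and 3).

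Section 1.1 reviews earlier work and Section 2 fixes the model. Section 3 proves the lower bound and the matching upper bound, and compares cosine with dot similarity. Section 4 gives the polynomial-time algorithm, and Section 5 concludes.

### 1.1 Related Work

McSherry and Mironov [3] add noise to the item covariance matrix. Doing so continually with the binary tree mechanism [6, 7] gives additive error $\tilde O(L/\epsilon)$. By Lemma 4 below, this serves items of popularity $\tilde O(L/(\epsilon\alpha^2))$. We improve $L$ to $\sqrt L$.

Private multiplicative weights [8], its version for growing databases [9], and the efficient mechanism for two-way marginals [19] depend more mildly on the size of a record. Their errors, however, grow polynomially with the total number of users, which can far exceed an item's popularity. The works [4, 5] treat the private release of cosine scores of given vectors. In our setting, one user contributes to many vectors that change over time.

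The closest upper bound is PREM, by Ghazi et al. [10]. It answers counting queries with relative error, plus an additive error that is polylogarithmic in the number of users. For one release it already gives a guarantee of our kind, in time exponential in $L$. It needs the whole data set and the query family in advance. Theorem 3 removes this need.

The closest lower bound is that of Jain et al. [11], who show that continual selection needs polynomial additive error. We use their idea of embedding successive questions in one stream, together with fingerprinting [13, 14]. Li, Wang and Ye [12] study continual release when relative error is allowed. For one dot-similarity list, relative error removes the obstacle (Proposition 2). We show that the obstacle remains for cosine.

Charging a user only for surprising answers that involve her is due to [15, 16], and individual privacy budgets are studied in [17]. An exhausted record is normally discarded, whereas we promote it. The trade-off in truncating active users appears in [18]. Section 4 uses matrix exponentiated updates [20], as in online matrix prediction [21].

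## 2. PRELIMINARIES

There are $n$ users, $d\ge2$ items and $T$ time steps. A user's *record* is a set of triples (item, time, rating), with at most one triple per item. Ratings are scaled to lie in $\{1/R,2/R,\dots,1\}$. A *stream* is a fixed collection of $n$ records, possibly empty ones.

Let $M_{ui}(t)$ be the rating that user $u$ has given item $i$ by time $t$, or $0$ if there is none. Let $N_i(t)$ be the popularity of $i$. The dot and cosine similarities are

$$S_{ij}(t)=\sum_uM_{ui}(t)M_{uj}(t),\qquad \cos_{ij}(t)=\frac{S_{ij}(t)}{\sqrt{S_{ii}(t)S_{jj}(t)}}.$$

A fraction with denominator zero is taken to be zero. We drop $t$ when it is clear. Note that

$$S_{ij}\le RS_{jj},\qquad N_i/R^2\le S_{ii}\le N_i.\tag{1}$$

Throughout, $0<\epsilon\le1$ and $0<\delta,\beta\le1/2$. Constants may depend on $R$. The notation $\tilde O$ hides powers of $\log(ndT/(\delta\beta))$.

### 2.1 Differential Privacy

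A *continual algorithm* produces an output at each time $t$, using only the ratings given so far.

**DEFINITION 1 (Privacy).** Two streams are neighbours if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if, for all neighbours $D,D'$ and all sets $O$ of output sequences,
$$\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta.$$

The definition in [1] also bounds the Euclidean norm of the change to the record. Our algorithms satisfy that weaker definition too. Our lower bounds concern Definition 1.

**DEFINITION 2 (Error).** A related list of $i$ is a sequence of distinct items other than $i$. Its error is at most $\alpha$ if each entry's similarity to $i$ is within $\alpha$ of the best among the items $j\ne i$ not listed before it.

This is the per-selection error of [1]. Sorting estimates that are accurate to $\alpha/2$ gives a full list with error at most $\alpha$.

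**DEFINITION 3 (Activity index).** Let $H_L(t)$ be the number of users with more than $L$ ratings at time $t$, and put
$$h(t)=\min_{L\in\{1,\dots,d\}}\big(\sqrt L/\epsilon+H_L(t)\big).$$

If nobody rates more than $L$ items, then $h(t)\le\sqrt L/\epsilon$. Adding one user, however active, raises $h(t)$ by at most one.

### 2.2 Counters and Noisy Tests

We use basic composition and post-processing [22]. We also use the binary tree mechanism with Gaussian noise.

**LEMMA 1 (Counters [6, 7]).** *Suppose there are at most $d$ counters, and each user increments at most $L$ of them, once each. There is an $(\epsilon,\delta)$-private continual algorithm that, with probability $1-\beta$, estimates all counters at all times within $O(\sqrt L\log^2(dT/(\delta\beta))/\epsilon)$.*

Fix $\ell\ge\max\{1,\ln(1/\delta)\}$. For a real function $F$ of the data, $\mathrm{Test}(F,y,\sigma,\theta)$ computes $F(D)-y+\mathrm{Lap}(\sigma/\ell)$. It returns the sign of this number if its absolute value exceeds $\theta\sigma$, and returns $0$ otherwise. A nonzero outcome is a *hit*. The noise exceeds $\sigma$ in absolute value with probability $e^{-\ell}$.

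For neighbours $D,D'$, the *exposure* of the test is $\gamma=\ell|F(D)-F(D')|/\sigma$. The next lemma is a form of target charging [16]. We prove it for unequal exposures.

**LEMMA 2 (Privacy of tests).** *Consider a bounded number of tests, each determined by the earlier outcomes. Suppose that, for all neighbours and every sequence of outcomes,*

- *every exposure is at most $\epsilon/(16\ell)$, and*
- *the squared exposures of the hits sum to at most $\epsilon^2/(48\ell)$.*

*Then the sequence of outcomes is $(\epsilon,\delta)$-private.*

PROOF. Fix the past. Let $P,P'$ be the laws of the next outcome under $D,D'$, and take expectations under $P$. Let $\pi$ be the probability of a hit. Put $Z(o)=\ln(P(o)/P'(o))$ and $g(o)=Z(o)-Z(0)$. Then $g(0)=0$ and $|g|\le2\gamma$. Since $\mathbb Ee^{-Z}=1$,
$$Z(0)=\ln\mathbb Ee^{-g}\le-\mathbb Eg+4\gamma^2\pi.$$

Let $r=2\ell/\epsilon$ and $\rho=2r\gamma\le1/4$. For $|y|\le\rho$, the inequality $\ln(1+x)\ge x-x^2$ at $x=y-\rho^2$ gives $e^{y-3\rho^2}\le1+y-\rho^2$. Therefore
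$$\mathbb E\exp(rg-3\rho^2\mathbf 1_{\rm hit})\le\exp(r\mathbb Eg-\rho^2\pi).$$
As $4r\gamma^2\le\rho^2$, the two displays give $\mathbb E\exp(rZ-3\rho^2\mathbf 1_{\rm hit})\le1$.

Apply this bound to the tests in order. The terms $3\rho^2\mathbf 1_{\rm hit}$ sum to at most $12r^2\epsilon^2/(48\ell)=\ell$, so $\mathbb E\exp(r\sum Z)\le e^\ell$. By Markov's inequality, the privacy loss $\sum Z$ exceeds $\epsilon$ with probability at most $e^{-\ell}\le\delta$. ∎

## 3. PROTECTION FOR COSINE RELATED LISTS

### 3.1 Inference Attack and Lower Bound

The similarity $\cos_{ij}$ falls when users who did not buy $i$ buy $j$. The top of the list of $i$ can therefore be cleared again and again. Each new winner then answers a new question about the same buyers of $i$. The following fingerprinting lemma, in the style of [13, 14], limits the number of such answers.

**LEMMA 3.** *Let $m,k\ge1$ satisfy $m\le\sqrt k/(50\epsilon)$ and $m\delta\le1/50$. Draw $p_1,\dots,p_k$ independently and uniformly from $[0,1]$. Then draw independent bits $x_{uj}$ with mean $p_j$, for $u\le m$. Put $z_j=\frac2m\sum_ux_{uj}-1$. If $\phi\in[-1,1]^k$ is computed from $x$ and is $(\epsilon,\delta)$-private in its rows, then $\mathbb E[|z_j|-\phi_jz_j]>1/4$ for some $j$.*

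PROOF. Suppose not. The sum $\sum_ux_{uj}$ is uniform on $\{0,\dots,m\}$, so $\mathbb E|z_j|\ge1/2$. Hence $\mathbb E\phi_jz_j\ge1/4$ for every $j$.

Put $Z_u=\sum_j\phi_j(x_{uj}-p_j)$. Since $\mathbb E[p_j\mid x]=(1+\sum_ux_{uj})/(m+2)$,
$$\sum_u\mathbb EZ_u=\frac m{m+2}\sum_j\mathbb E\phi_jz_j\ge\frac k{12}.$$

Define $Z_u'$ like $Z_u$, but with $\phi$ computed after row $u$ is replaced by zeros. Then $Z'_u$ has mean zero and variance at most $k/4$. Its positive and negative parts thus have a common mean of at most $\sqrt k/4$. Both $Z_u$ and $Z_u'$ lie in $[-k,k]$. Applying privacy to the two parts, conditionally on $p$ and $x$, gives
$$\mathbb EZ_u\le(e^\epsilon-e^{-\epsilon})\sqrt k/4+2\delta k\le\epsilon\sqrt k+2\delta k.$$
Summing over $u$ yields $k/12\le3k/50$, which is false. ∎

**THEOREM 1 (LOWER BOUND).** *Let $L\ge2$, $\sqrt L\ge150\epsilon$, $\delta\le\epsilon/\sqrt L$ and $N\ge1$. Let $d,T\ge2L$ and $n\ge200NL$. Suppose an $(\epsilon,\delta)$-private continual algorithm publishes one related item of a fixed item $0$. Then there are a stream with at most $L$ ratings per user, and a time at which item $0$ has popularity $N$, such that the expected cosine error at that time is at least*
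$$\frac1{150}\min\Big\{1,\frac{L^{1/4}}{\sqrt{\epsilon N}}\Big\}.$$

PROOF. Let $k=L-1$, and let $m_0$ be the largest even integer not exceeding $\sqrt k/(50\epsilon)$. Then $m_0\ge\sqrt L/(150\epsilon)$. Put $m=\min\{m_0,N\}$ and draw $x$ as in Lemma 3.

All ratings equal $1$. At time $1$, exactly $N$ users buy item $0$. We call $m$ of them the *core*. For $j=1,\dots,k$, use two new items $j^+$ and $j^-$ as follows.

- At time $2j$, core user $u$ buys $j^+$ if $x_{uj}=1$, and buys $j^-$ otherwise.
- At time $2j+1$, each of the two items is bought by $100m$ new users, who buy nothing else.

Measure cosines and errors in units of $\sqrt{m/N}$. At time $2j$, item $j^\pm$ has similarity $\sqrt{(1\pm z_j)/2}$ to item $0$. Every other candidate has similarity at most $1/10$.

Set $\phi_j=\pm1$ if the output at time $2j$ is $j^\pm$, and $\phi_j=0$ otherwise. Let $e_j$ be the error of this output. If it is the worse of $j^+$ and $j^-$, then $e_j\ge|z_j|/\sqrt2$. If it is neither, then $e_j\ge1/\sqrt2-1/10$. In every case $|z_j|-\phi_jz_j\le3e_j$.

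One row of $x$ affects only one record, so $\phi$ is private in the rows. Lemma 3 gives $\mathbb Ee_j>1/12$ for some $j$. The same bound then holds for some fixed $x$. Finally, $12\sqrt{150}<150$. ∎

### 3.2 Quality and Sensitivity

We now turn to the upper bound. The first step is that cosine is stable under small changes to the *square roots* of the counts. Put $G(a,b)=\min\{a^2,Rb^2\}/b$ for $a,b\ge0$. By (1),
$$\cos_{ij}=G\big(\sqrt{S_{ij}},\sqrt{S_{jj}}\big)\big/\sqrt{S_{ii}}.$$
Given nonnegative estimates $\hat S$, define

$$\widehat{\cos}_{ij}=\min\Big\{1,\ G\big(\hat S_{ij}^{1/2},\hat S_{jj}^{1/2}\big)\big/\hat S_{ii}^{1/2}\Big\}.\tag{2}$$

**LEMMA 4.** *If $|\hat S_{ij}^{1/2}-S_{ij}^{1/2}|\le\sqrt\mu$ for all $i,j$, then $|\widehat{\cos}_{ij}-\cos_{ij}|\le4R^2\sqrt{\mu/N_i}$ whenever $N_i>0$.*

PROOF. Differentiating its two branches shows that $G$ is $2\sqrt R$-Lipschitz in $a$ and $R$-Lipschitz in $b$. Also, if $0\le g\le r$, $r>0$ and $\hat g,\hat r\ge0$, then

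$$\big|\min\{1,\hat g/\hat r\}-g/r\big|\le\big(|\hat g-g|+|\hat r-r|\big)/r.\tag{3}$$

For $\hat r=0$, the right side is at least $1$. Otherwise, if $\hat g\le\hat r$, use $|r\hat g/\hat r-\hat g|\le|r-\hat r|$. If $\hat g>\hat r$, use $r-g\le(r-\hat r)+(\hat g-g)$.

So the error is at most $(2\sqrt R+R+1)\sqrt{\mu/S_{ii}}$, and (1) finishes the proof. ∎

We will also use the following implication, for $a,b\ge0$:

$$|a-b|\le\sqrt{\mu b}+\mu\quad\Longrightarrow\quad|\sqrt a-\sqrt b|\le2\sqrt\mu.\tag{4}$$

Indeed, $z=|\sqrt a-\sqrt b|$ satisfies $|a-b|\ge z\max\{\sqrt b,z\}$, which exceeds $\sqrt{\mu b}+\mu$ when $z>2\sqrt\mu$.

### 3.3 Private Cosine Recommender Algorithm

#### 3.3.1 Online Counts with Relative Error

Let $D$ be a multiset of $n$ records from a finite set $X$. A total of $Q$ queries $f:X\to[0,1]$ arrive one at a time. For a weight vector or multiset $W$, write $f(W)=\sum_xf(x)W(x)$. Put
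$$\Lambda=\lceil\ln(en|X|)\rceil,\qquad K=\lfloor\log_2n\rfloor+1,\qquad P=K(Q+n\Lambda),$$
$$\ell=\max\{K,\ \ln(1/\delta),\ \ln((P+1)/\beta)\},\qquad\tau=44\ell^2\sqrt\Lambda/\epsilon.$$

**Algorithm 1 (Promoting records)**

Give every $x\in X$ level $0$ and bill $0$. Set $W_k(x)=1/|X|$ for all $x$ and $0\le k<K$. When a query $f$ arrives, do the following for $k=0,\dots,K-1$ in order.

1. Let $g(x)=f(x)$ if $x$ now has level $k$, and $g(x)=0$ otherwise.
2. Put $y=g(W_k)$, $\sigma=\sqrt{\tau(y+\tau)}$ and $\eta=\tau/(2\sigma)$.
3. Let $o=\mathrm{Test}(g,y,\sigma,2)$. If $o=0$, set $y_k=y$ and move to the next $k$.
4. Otherwise, for every $x$, multiply $W_k(x)$ by $e^{o\eta g(x)}$ and add $\eta^2g(x)$ to the bill of $x$.
5. Raise the level of every $x$ with bill at least $4\Lambda$ by one, and reset its bill to $0$. Return to line 1.

Answer $f$ with $\sum_ky_k$. If $P+1$ tests have been made in total, stop and answer $0$ from then on.

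Levels and bills are kept for all possible records, so they are functions of the test outcomes. Given those outcomes, the level of $x$ depends only on the values at $x$ of the queries received so far. The algorithm therefore needs to know nothing else about the real records.

#### 3.3.2 From Counts to Lists

The full algorithm, which we call DP-CR, has two steps. It divides $\epsilon$, $\delta$ and $\beta$ evenly among its $O(\log d)$ subroutines.

- **Step 1.** For each $L\in\{1,2,4,\dots,2^{\lceil\log_2d\rceil}\}$, maintain an estimate $\hat H_L(t)$ by Lemma 1. Also truncate each record to its first $L$ ratings, breaking ties by item, and run Algorithm 1 on the truncated records. Here $X$ is the set of all records with at most $L$ triples. At time $t$, ask for the $d^2$ sums $S_{ij}(t)$.
- **Step 2.** At time $t$, choose the $L$ that minimizes $\sqrt L/\epsilon+\hat H_L(t)$. Apply (2) to its answers and sort each row.

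A record contains its owner's future ratings, but the queries asked by time $t$ depend only on ratings given by time $t$. So DP-CR is a continual algorithm.

### 3.4 Analysis of Privacy

**THEOREM 2 (PRIVACY).** *Algorithm 1 and DP-CR are $(\epsilon,\delta)$-private.*

PROOF. Suppose record $x$ is replaced by $x'$. Since $\sigma\ge\tau$, each exposure satisfies $\gamma\le\ell/\tau\le\epsilon/(16\ell)$. Moreover,
$$\gamma^2\le\frac{4\ell^2}{\tau^2}\,\eta^2\big(g(x)+g(x')\big).$$
As $\eta\le1/2$, any record is billed at most $K(4\Lambda+1/4)\le5\ell\Lambda$ in total, whatever the outcomes. So the squared exposures of the hits sum to at most $40\ell^3\Lambda/\tau^2\le\epsilon^2/(48\ell)$.

Lemma 2 applies, and the answers are functions of the outcomes. The claim for DP-CR follows by composition. ∎

### 3.5 Analysis of Error

**THEOREM 3 (ACCURACY OF ALGORITHM 1).** *With probability at least $1-\beta$, the answer $a$ to every query $f$ satisfies*
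$$\big(\sqrt a-\sqrt{f(D)}\big)^2\le36\ell\tau=O(\ell^3\sqrt\Lambda/\epsilon).$$

PROOF. With probability at least $1-\beta$, the noise of every test is at most its $\sigma$ in absolute value. Fix such a run. Let $D_k$ consist of the records of $D$ that ever reach level $k$, and let $n_k=|D_k|$. Define
$$\Phi_k=\sum_{x\in X}\big(W_k(x)-D_k(x)\ln W_k(x)\big).$$
Initially $\Phi_k=1+n_k\ln|X|$. Minimizing each term shows that always $\Phi_k\ge-n_k\ln n$. So $\Phi_k$ can fall by at most $\max\{1,n_k\Lambda\}$.

Consider a hit at level $k$. Then $E=o(g(D)-y)\ge\sigma$. Also $g(D)=g(D_k)$ and $\eta y\le\sigma/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $g^2\le g$, the change in $\Phi_k$ is at most
$$-\eta E+\eta^2y\le-\eta E/2\le-\tau/4\le-1.$$
Hence each level has at most $n\Lambda$ hits. There are at most $P$ tests, and the algorithm never stops early.

The same hit bills the records of $D$ a total of
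$$\eta^2g(D)\le\eta^2y+\eta^2E\le\eta E.$$
This is at most twice the fall in $\Phi_k$. So the records of $D$ are billed at most $2n_k\Lambda$ at level $k$. Each promotion takes a bill of $4\Lambda$, which gives
$$n_{k+1}\le n_k/2.$$
In particular, no record of $D$ reaches level $K$.

Fix a query. Levels are processed upwards, and records only move upwards. Thus the membership of level $k$ does not change between the setting of $y_k$ and the answer. The values $g(D)$ at the $K$ passed tests therefore sum to $f(D)$. Each is within $3\sigma$ of its $y_k$. By Cauchy–Schwarz,
$$|f(D)-a|\le3\sum_k\sqrt{\tau(y_k+\tau)}\le3\sqrt{\ell\tau a}+3\ell\tau.$$
Apply (4) with $\mu=9\ell\tau$. ∎

**THEOREM 4 (ACCURACY OF DP-CR).** *On every stream, with probability at least $1-\beta$, the following holds for all $t,i,j$ with $N_i(t)>0$:*
$$|\widehat{\cos}_{ij}(t)-\cos_{ij}(t)|=\tilde O\Big(\sqrt{h(t)/N_i(t)}\Big).$$
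*The full related list of $i$ has error of the same order.*

PROOF. Assume that all subroutines succeed. Each $\hat H_L$ has error $\tilde O(1/\epsilon)$. Rounding $L$ up to a power of two multiplies $\sqrt L$ by at most $\sqrt2$ and does not increase $H_L$. Since $h(t)\ge1/\epsilon$, the chosen $L$ satisfies

$$\sqrt L/\epsilon+H_L(t)=\tilde O(h(t)).\tag{5}$$

For this $L$ we have $|X|\le(1+dTR)^L$, so $\Lambda=\tilde O(L)$. Truncation changes each $S_{ij}(t)$ by at most $H_L(t)$, and so changes its square root by at most $\sqrt{H_L(t)}$. By Theorem 3 and (5), Lemma 4 applies with $\mu=\tilde O(h(t))$. ∎

With at most $L$ ratings per user, this error is $\tilde O(L^{1/4}/\sqrt{\epsilon N_i(t)})$. Taking $\beta=1/(2n)$ gives the same bound in expectation. It matches Theorem 1 up to logarithmic factors.

### 3.6 Discussion on Quality Function

We return to the comparison of similarities in [1]. For a single release, the high sensitivity of cosine is avoided by a quality function that induces the same ranking.

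**PROPOSITION 1 (Cosine, one release).** *The exponential mechanism with quality $q(j)=S_{ij}^2/S_{jj}$ is $(\epsilon,0)$-private. With probability $1-\beta$, it selects a related item of $i$ with cosine error $O(\sqrt{\log(d/\beta)/(\epsilon N_i)})$.*

PROOF. By (1),
$$q(j)=\max_{0\le\lambda\le R}\sum_u\big(2\lambda M_{ui}M_{uj}-\lambda^2M_{uj}^2\big).$$
Each summand lies in $[-R^2,1]$, so the sensitivity is at most $R^2+1$. With probability $1-\beta$, the mechanism loses at most $2(R^2+1)\ln(d/\beta)/\epsilon$ in quality [22]. Now use $q(j)=S_{ii}\cos_{ij}^2$, the bound (1), and $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$. ∎

Over time, dot similarity has the advantage that it never decreases. A standard sparse vector argument then applies.

**PROPOSITION 2 (Dot, one item).** *Fix $i$ and $0<\alpha\le1$. An $(\epsilon,0)$-private continual algorithm can maintain one related item of $i$ whose dot error, with probability $1-\beta$, is always at most $\alpha N_i(t)+\tilde O(1/(\epsilon\alpha))$.*

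PROOF. We may assume $\alpha\ge1/n$. The value $F(t)=\max_{j\ne i}S_{ij}(t)\le N_i(t)$ has sensitivity $1$. For each threshold $\theta=(1+\alpha)^k\le n$ with $k\ge0$, run AboveThreshold [22] on $F(1),F(2),\dots$. When it fires, select an item by the exponential mechanism. Publish the item of the largest threshold that has fired.

Divide the budget evenly. With probability $1-\beta$, the following holds for some $E=\tilde O(1/(\epsilon\alpha))$. A threshold fires only when $F\ge\theta-E$, it has fired once $F\ge\theta+E$, and each selection loses at most $E$.

If $F(t)<E+1$, any output is good enough. Otherwise, since scores never decrease, the published item has score at least $(F(t)-E)/(1+\alpha)-2E$. ∎

This advantage disappears when every item has a list.

**PROPOSITION 3 (Dot, all items).** *Let $L,\epsilon,\delta,m_0$ be as in Theorem 1 and its proof, with $d\ge2L$ and $n\ge m_0L$. Consider any $(\epsilon,\delta)$-private single release of one related item per item. On some input with at most $L$ ratings per user, an item of popularity between $m_0/2$ and $3m_0/2$ has expected dot error above $m_0/16$.*

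PROOF. Draw $x$ as in Lemma 3, with $m=m_0$ and $k=L-1$. Core user $u$ buys item $0$ and every item $j$ with $x_{uj}=1$. For each $j$, another $m/2$ users buy only $j$ and a new item $j'$.

Then $S_{jj'}=m/2$. The best other score for $j$ is $S_{j0}=m(1+z_j)/2$. Set $\phi_j=-1$ if the output for $j$ is $j'$, and $\phi_j=1$ otherwise. The error for $j$ is at least $m(|z_j|-\phi_jz_j)/4$. Apply Lemma 3. ∎

The table gives the popularity needed for a small constant error, under the assumptions of Theorem 1. Dot error is measured as a fraction of $N_i$. The last upper bound for dot follows from the count estimates of DP-CR, since $S_{ij}\le N_i$.

| Published | Dot | Cosine |
|---|---|---|
| One related item of one item, once | $\tilde O(1/\epsilon)$ | $\tilde O(1/\epsilon)$ |
| One related item of one item, continually | $\tilde O(1/\epsilon)$ | $\tilde\Theta(\sqrt L/\epsilon)$ |
| All lists, continually | $\tilde\Theta(\sqrt L/\epsilon)$ | $\tilde\Theta(\sqrt L/\epsilon)$ |

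## 4. PROTECTION IN POLYNOMIAL TIME

Algorithm 1 keeps a weight for every possible record. We now keep positive definite matrices instead, and promote items in place of records. Running time counts arithmetic operations and matrix exponentials.

### 4.1 Algorithm

Assume that each user has at most $L$ ratings. Let $\ell=C\ln(ndT/(\delta\beta))$ for a sufficiently large constant $C$, and let $\tau=200\ell^5\sqrt L/\epsilon$.

Using Lemma 1 with half of $\epsilon,\delta,\beta$, maintain integers $\hat N_i(t)\in[0,n]$. With probability $1-\beta/2$, they are all within $\tau$ of $N_i(t)$. The *scale* of item $i$ at time $t$ is the least power of two that is at least $\max\{\tau,\hat N_i(t)\}$. There are at most $\ell$ possible scales.

We run a separate copy of the algorithm for each ordered pair of scales $(s,s')$. Its parameters are
$$\sigma=\sqrt\tau\,(ss')^{1/4}\ge\tau,\qquad\xi=\frac\tau\sigma=\frac\sigma{\sqrt{ss'}}\le1,\qquad B=\lceil48\ell^3/\xi^2\rceil.$$

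A copy has $2d$ *nodes*, a left one and a right one for each item. Each node has one coordinate for every dyadic interval of $[1,2^{\lceil\log_2n\rceil}]$. The total dimension is $p\le8dn$.

**Algorithm 2 (Promoting items)**

In each copy, give every node level $0$ and bill $0$. Set $W_k=I/p$ for $0\le k<K$, where $K=\lfloor\log_2(2d)\rfloor+1$.

To estimate $S_{ij}(t)$, use the copy for the current scales $(s,s')$ of $i$ and $j$. Let $a\in\{0,1\}^p$ mark the dyadic decomposition of $[1,\hat N_i(t)]$ in the left node of $i$. Let $b$ mark that of $[1,\hat N_j(t)]$ in the right node of $j$.

1. Let $k$ be the smaller level of the two nodes.
2. While $z^\top W_kz>4$ for some $z\in\{a,b\}$, subtract $zz^\top/(2\ell)$ from $\log W_k$.
3. Put $y=\sqrt{ss'}\,a^\top W_kb$ and $o=\mathrm{Test}(S_{ij}(t),y,\sigma,4)$. If $o=0$, return $\max\{y,0\}$.
4. Otherwise, add $o\xi(ab^\top+ba^\top)/(8\ell)$ to $\log W_k$.
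5. Add $1$ to the bill of whichever of the two nodes has level $k$, taking the left one in a tie. If that bill reaches $B$, raise the node's level by one and reset its bill. Return to line 1.

Stop, and answer $0$ from then on, if a node reaches level $K$. Do the same if the total number of tests and line-2 updates exceeds $d^2T+96\ell^6dn$. The running time is therefore polynomial.

### 4.2 Analysis of Privacy

**THEOREM 5 (PRIVACY OF ALGORITHM 2).** *On streams with at most $L$ ratings per user, Algorithm 2 is $(\epsilon,\delta)$-private.*

PROOF. The counters do not depend on the tests, so we may fix their whole output. Each exposure is at most $\ell/\sigma\le\ell/\tau$. It is zero unless one of the two differing records contains both $i$ and $j$.

A hit with nonzero exposure is therefore billed to one of at most $4L$ nodes of its copy. Each node is billed at most $\ell B$ times, and $B\le49\ell^3\sigma^2/\tau^2$. Over the at most $\ell^2$ copies, the squared exposures of the hits sum to at most
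$$196L\ell^8/\tau^2\le(\epsilon/2)^2/(48\ell).$$
Apply Lemma 2 with $(\epsilon/2,\delta/2)$ and compose with the counters. ∎

### 4.3 Analysis of Error

**LEMMA 5.** *With probability at least $1-\beta$, all answers of Algorithm 2 satisfy*
$$|\hat S_{ij}-S_{ij}|\le5\sqrt{2\tau}\,\big((N_i+\tau)(N_j+\tau)\big)^{1/4}.$$

PROOF. Assume that the counters are accurate and that every test has noise at most its $\sigma$ in absolute value. This has probability at least $1-\beta$. A passed test has error at most $5\sigma$. Since $s\le2(N_i+\tau)$ and $s'\le2(N_j+\tau)$, this is the claimed bound. It remains to show that the algorithm never stops early.

Fix a copy and a level $k$ that it uses. Let $\nu_k$ be the number of nodes that ever reach level $k$.

*A comparison matrix.* Order the ratings of each item by arrival, over the whole stream. For an interval $J$, let $v_{i,J}\in[0,1]^n$ hold the ratings of $i$ whose ranks lie in $J$, indexed by user.

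For each left node $i$ that reaches level $k$, attach the vector $v_{i,J}/\sqrt s$ to each of its coordinates $J\subseteq[1,s]$. Do the same for right nodes, with $s'$ in place of $s$. Attach zero to all other coordinates, and let $Y$ be the Gram matrix of these vectors. Its diagonal entries are at most $1$. Each rank lies in at most $\ell$ dyadic intervals, so $\operatorname{tr}Y\le\ell\nu_k$.

Whenever $W_k$ is used, both nodes have reached level $k$. The first $\hat N_i(t)$ ratings of $i$ differ from its current column in at most $\tau$ entries, and likewise for $j$. Hence

$$a^\top Ya\le1,\qquad b^\top Yb\le1,\qquad\big|\sqrt{ss'}\,a^\top Yb-S_{ij}(t)\big|\le2\tau.\tag{6}$$

*The potential.* Let $\Phi=\operatorname{tr}W_k-\operatorname{tr}(Y\log W_k)$. Initially $\Phi=1+\operatorname{tr}Y\ln p$. Klein's inequality gives
$$\Phi\ge\operatorname{tr}Y-\operatorname{tr}(Y\log Y)\ge-\operatorname{tr}Y\ln p.$$
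So $\Phi$ can fall by at most $3\ell^2\nu_k$.

Suppose a symmetric matrix $A$ with $\|A\|\le1$ is added to $\log W_k$. By the Golden–Thompson inequality and $e^A\preceq I+A+A^2$,

$$\Delta\Phi\le\operatorname{tr}\big((W_k-Y)A\big)+\operatorname{tr}(W_kA^2).\tag{7}$$

Since $\|a\|^2,\|b\|^2\le\ell$, this applies to both kinds of update. In line 2, with $w=z^\top W_kz>4$, it gives
$$\Delta\Phi\le(1-w+w/2)/(2\ell)\le-1/(2\ell).$$

In line 4, the hit implies $o(S_{ij}(t)-y)\ge3\sigma$. By (6), $o\,a^\top(Y-W_k)b\ge\xi$. So the first term of (7) is at most $-\xi^2/(4\ell)$. Since $a\perp b$, the second term is
$$\frac{\xi^2}{64\ell^2}\big(\|b\|^2a^\top W_ka+\|a\|^2b^\top W_kb\big)\le\frac{\xi^2}{8\ell}.$$

*Halving.* Every update thus lowers $\Phi$ by at least $\xi^2/(8\ell)$. Level $k$ has at most $24\ell^3\nu_k/\xi^2\le B\nu_k/2$ updates. Each promotion takes $B$ hits, so $\nu_{k+1}\le\nu_k/2$, and no node reaches level $K$.

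Finally, $\nu_k\le2d$ and $\xi^{-2}\le2n$. All copies and levels together make at most $96\ell^6dn$ updates, and at most $d^2T$ tests are passed. So neither stopping rule applies. ∎

**THEOREM 6 (ACCURACY IN POLYNOMIAL TIME).** *Replace Algorithm 1 by Algorithm 2 in DP-CR. The resulting algorithm is $(\epsilon,\delta)$-private and runs in polynomial time. On every stream, with probability at least $1-\beta$, the following holds for all $t,i,j$ with $N_i(t)>0$:*
$$|\widehat{\cos}_{ij}(t)-\cos_{ij}(t)|=\tilde O\big((h(t)/N_i(t))^{1/3}\big).$$
*If $N_j(t)\ge N_i(t)$, the bound also holds with exponent $1/2$.*

PROOF. Privacy follows by composition. For the chosen $L$, put $\mu=200\tau+2H_L(t)$. By (5), $\mu=\tilde O(h(t))$. Lemma 5 and the truncation error give
$$|\hat S_{ij}-S_{ij}|\le\sqrt\mu\,\big((N_i+\mu)(N_j+\mu)\big)^{1/4}.$$

We may assume $N_i\ge\mu$, since the error is at most $1$. By (1) and (4), the square roots of the diagonal entries have error $O(\sqrt\mu)$. By (3) and the Lipschitz bound on $G$, the cosine error is $O((\sqrt\mu+E)/\sqrt{N_i})$, where
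$$E=\big|G(\hat S_{ij}^{1/2},S_{jj}^{1/2})-G(S_{ij}^{1/2},S_{jj}^{1/2})\big|\le\min\Big\{R\sqrt{S_{jj}},\ \frac{|\hat S_{ij}-S_{ij}|}{\sqrt{S_{jj}}}\Big\}.$$

If $N_j<\mu$, then $E=O(\sqrt\mu)$. Otherwise
$$E=O\big(\min\{\sqrt{N_j},\ \sqrt\mu\,(N_i/N_j)^{1/4}\}\big).$$
This is $O(\sqrt\mu)$ when $N_j\ge N_i$. In general, the minimum is at most the geometric mean of its terms with weights $1/3$ and $2/3$, which is $\mu^{1/3}N_i^{1/6}$. Dividing by $\sqrt{N_i}$ gives both claims. ∎

## 5. CONCLUSION

Cosine related lists can be protected against an observer who sees every update. With a fixed rating scale, at most $L$ ratings per user and the assumptions of Theorem 1, the optimal error for an item with $N$ raters is $\tilde\Theta(\min\{1,L^{1/4}/\sqrt{\epsilon N}\})$. This holds whether one entry or the whole catalogue is published. For the whole catalogue at small constant error, cosine needs the same popularity as dot similarity up to logarithms, and polynomial time suffices.

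We have not optimized the logarithmic factors, and we make no claim about practical performance. It remains open whether polynomial time allows the exponent $1/2$ when the candidate item is much less popular than the item whose list is published.
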